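# Ridge Leverage Score Sampling Is Optimal Among Monotone Column Selection Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge leverage scores can only decrease when columns are added to a matrix. Sampling by them with shared random numbers therefore gives a *monotone* selection rule: a column rejected from one matrix is rejected from every larger matrix. This rule finds a $(1+\epsilon)$ factor rank $k$ column subset using $O(k\log k+k/\epsilon)$ columns, while $O(k/\epsilon)$ columns suffice in general. We ask whether a monotone rule can remove the logarithm by correlating its choices.

We prove that it cannot. For an absolute constant $c>0$, every monotone rule that keeps at most $ck\log k$ columns has worst case approximation factor $2^{k^{\Omega(1)}}$. The rule may use arbitrary randomness and unlimited computation. So $\Theta(k\log k+k/\epsilon)$ is the exact cost of monotone column subset selection. The same threshold holds for projection-cost preserving samples and subspace embeddings. As applications, we determine the number of columns that an order-independent streaming algorithm must retain, and we show that volume sampling has no analog of MinHash.

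## 1 Introduction

A few well chosen columns of a matrix $A$ span a nearly optimal low-rank approximation to it. Volume sampling selects $k$ columns whose expected squared Frobenius error is within a factor $k+1$ of the best rank $k$ error [DRVW06]. A factor of $1+\epsilon$ is possible with $O(k/\epsilon)$ columns [BDM14], and that many are needed [DV06, GS12].

Cohen, Musco and Musco [CMM17] obtain the factor $1+\epsilon$ by sampling $O(k\log k+k/\epsilon)$ columns according to *ridge leverage scores*. In exchange for the logarithm they get a useful property: adding a column never raises the score of another. Their recursive and streaming algorithms both rest on this monotonicity.

Monotonicity passes from the scores to the sample. Give each column a permanent uniform random number, and keep the column when this number is below a fixed multiple of its score. The selected sets $S(\cdot)$ then satisfy
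$$S(A)\cap B\subseteq S(B)\qquad\text{whenever } B \text{ is a subset of the columns of } A. \tag{1}$$

Property (1) mentions neither scores nor independence. The $k\log k$ term, on the other hand, is usually explained by independence: independent samples have to collect $k$ coupons. This suggests that a correlated sampler could keep (1) and lose the logarithm. Can it?

### 1.1 Our Contributions

We show that the logarithm is forced by (1) alone. A *monotone rule* is any random map $S$ that satisfies (1) on the column submatrices of a fixed matrix, called the *universe*. Its *size* is $\max_A\mathbb E|S(A)|$. The rule may be designed with full knowledge of the universe.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $k$ and all $1\le\alpha\le 2^{k^{1/5}}$. On some universe, every monotone rule of size at most $ck\log k$ has an input $A$ for which, with probability at least $4/5$, the matrix $C=S(A)$ satisfies*
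$$\|A-CC^+A\|_F^2>\alpha\,\|A-A_k\|_F^2 .$$
*The input has $k^{O(\log(\alpha k))}$ columns.*

Here $A_k$ denotes the truncated singular value decomposition of rank $k$. The transition is abrupt. With a large constant times $k\log k$ columns, ridge leverage score sampling achieves the factor $1+o(1)$. With a small constant, no monotone rule achieves even $2^{k^{1/5}}$.

**Corollary 2.** *For large $k$ and $\epsilon\in(0,1]$, the worst case size needed by a monotone rule to return a $(1+\epsilon)$ factor column subset with probability $2/3$ on each input is $\Theta(k\log k+k/\epsilon)$. Ridge leverage score sampling attains this bound.*

For constant error, $O(k)$ reweighted columns suffice for a subspace embedding in dimension $k$ [BSS12] and for a rank $k$ projection-cost preserving sample [CEM+15]. Neither bound can be achieved monotonically.

**Theorem 3.** *Theorem 1 remains true with either of the following conclusions in place of the displayed inequality.*

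1. *No reweighting of $C$ is a rank $k$ projection-cost preserving sample of $A$ with distortion $\alpha$.*
2. *$A$ has $k$ rows, and no reweighting of $C$ is a subspace embedding of $A$ with distortion $\alpha$.*

The weights may depend on all of $A$ and need not be monotone in any sense.

### 1.2 Why Monotone Samples?

**They describe order-independent streaming.** Suppose that a streaming algorithm cannot recover a discarded column, and that for a fixed random seed its retained columns do not depend on the arrival order. Streaming $B$ before the rest of $A$ shows that it satisfies (1). Theorem 1 applies to every such algorithm, whatever else it stores.

**Coupon collecting does not limit them.** Scan the columns in index order, keep each one that is outside the span of its predecessors, and stop after keeping $k$. This rule is monotone and solves every input of rank $k$ exactly. In particular, it solves the standard hard instance for independent sampling. A lower bound must exploit approximate linear dependence.

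**In rank one they cost nothing.** Give each column $a$ a permanent exponential random variable $E_a$, and select the minimizer of $E_a/\|a\|_2^2$. This weighted form of MinHash [Bro97, Coh97] is monotone, and its output on every input is an exact volume sample. It is natural to look for a rank $k$ version. We show that none exists for large $k$, even if it may return $o(k\log k)$ extra columns.

### 1.3 Techniques and Paper Layout

**Reduction to a Thin Slab (Sections 2, 3):** After reviewing background, we derive our lower bounds from one geometric statement. A small monotone rule can be forced to select only columns that lie exponentially closer to some hyperplane than the input does in mean square.

**The Hard Distribution (Section 4):** By (1), a column is eliminated once any submatrix rejects it. Our input contains two submatrices, each arranged in levels. Each level has more columns than the preceding one, but lies so much closer to a hidden hyperplane that its total squared distance is halved. We disguise the level $j$ columns of either submatrix as typical level $j+1$ columns in a slightly modified copy of the other. There they are outnumbered and are usually rejected.

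**Removing the Survivors (Section 5):** All levels share one budget of $m$ columns. As a result, only $O(m/k)$ groups of columns survive their disguises, however many levels there are. We keep enough randomness in the hyperplane to make it pass through any $\Theta(\log k)$ groups with probability $1/\mathrm{poly}(k)$. One input holds polynomially many candidate hyperplanes. When $m\le ck\log k$, one of them is likely to contain every selected column above the last level.

**Applications (Section 6):** We finish with the consequences for streaming and volume sampling.

## 2 Technical Background

### 2.1 Sampling Guarantees

Columns are distinguished by their indices, so two different columns may be equal as vectors. We write $B\subseteq A$ when $B$ consists of some of the columns of $A$, and $|A|$ for the number of columns. The symbol $+$ denotes the pseudoinverse. Logarithms are base 2.

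**Definition 4** (Column Subset). A matrix $C\subseteq A$ is an $\alpha$ factor column subset if $\|A-CY\|_F^2\le\alpha\|A-A_k\|_F^2$ for some $Y$ of rank at most $k$.

Since $\|A-CY\|_F\ge\|A-CC^+A\|_F$ for all $Y$, Theorem 1 rules out this guarantee even without the rank constraint.

**Definition 5** (Reweighted Samples). Let $\tilde C$ be obtained by rescaling the columns of $C\subseteq A$. It is a *subspace embedding with distortion $\alpha$* if $AA^T\preceq\tilde C\tilde C^T\preceq\alpha AA^T$. It is a *projection-cost preserving sample with distortion $\alpha$* if every rank $k$ orthogonal projection $X$ satisfies
$$\|A-XA\|_F^2\le\|\tilde C-X\tilde C\|_F^2\le\alpha\|A-XA\|_F^2 .$$

### 2.2 Monotone Rules

**Definition 6** (Selection Rule). A selection rule on a finite matrix $U$ is a random function $S$ that assigns a matrix $S(A)\subseteq A$ to every $A\subseteq U$. It is *monotone* if, with probability 1, (1) holds for all $B\subseteq A\subseteq U$.

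In choice theory, (1) is known as Chernoff's condition, or substitutability [Che54, KC82]. Enforcing it through permanent random numbers is a standard device in survey sampling [BEJ72].

### 2.3 The Ridge Leverage Rule

Let $\lambda=\|A-A_k\|_F^2/k$. The ridge leverage score of a column $a\in A$ is $\bar\tau_a(A)=a^T(AA^T+\lambda I)^+a$. Draw independent uniform variables $\zeta_a\in[0,1]$ for $a\in U$, and define
$$S_\rho(A)=\{a\in A:\ \zeta_a<\rho\,\bar\tau_a(A)\}.$$
Column $a$ is kept with probability $p_a=\min\{1,\rho\bar\tau_a(A)\}$. Let $\tilde C$ consist of the kept columns, each divided by $\sqrt{p_a}$.

**Fact 7** ([CMM17], Lemma 4, Section 4, Theorems 5 and 6, Appendix B). *The scores sum to at most $2k$, and $\bar\tau_a(A)\le\bar\tau_a(B)$ for $a\in B\subseteq A$. For a sufficiently large constant $c_0$, if $\epsilon,\delta\in(0,1/2]$ and $\rho\ge c_0\log(k/\delta)/\epsilon^2$, then with probability $1-\delta$ the matrix $\tilde C$ preserves all rank $k$ projection costs up to $1\pm\epsilon$, and*
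$$(1-\epsilon)\tilde C\tilde C^T-\epsilon\lambda I\preceq AA^T\preceq(1+\epsilon)\tilde C\tilde C^T+\epsilon\lambda I .$$

Thus $S_\rho$ is monotone and has size at most $2\rho k$. It matches both parts of Theorem 3 for every constant $\alpha>1$; for the second part, note that $\lambda=0$. The next guarantee is also due to [CMM17]. We include a short proof for our form of the sampler.

**Lemma 8.** *For some $\rho=O(\log k+1/\epsilon)$, the matrix $C=S_\rho(A)$ is a $(1+\epsilon)$ factor column subset with probability at least $2/3$.*

*Proof.* Ignore zero columns. By Fact 7, with probability $5/6$ we have $AA^T+\lambda I\preceq2(\tilde C\tilde C^T+\lambda I)$. If $\lambda=0$, then $C$ spans $A$ and we are done. Otherwise,
$$I-CC^+\preceq\lambda(\tilde C\tilde C^T+\lambda I)^{-1}\preceq2\lambda(AA^T+\lambda I)^{-1}.\tag{2}$$
For a unit vector $v$, let $f_v=\sum_a(1-\mathbf 1[a\in C]/p_a)\,v_a\,a$. This differs from $Av$ by a vector in the span of $C$. By independence,
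$$\mathbb E\,f_v^T(AA^T+\lambda I)^{-1}f_v=\sum_a(1/p_a-1)\,v_a^2\,\bar\tau_a(A)\le1/\rho .$$
Sum over the top $k$ right singular vectors of $A$. By Markov's inequality and (2), with overall probability $2/3$ we have $\|A_k-CC^+A_k\|_F^2\le12\lambda k/\rho$. The row spaces of $A_k$ and $A-A_k$ are orthogonal, so $\|A-CC^+A_k\|_F^2\le(1+12/\rho)\|A-A_k\|_F^2$. ∎

### 2.4 Existing Lower Bounds

For every $k$ and $\epsilon\in(0,1]$, there is a matrix whose $(1+\epsilon)$ factor column subsets all have $\Omega(k/\epsilon)$ columns [DV06, GS12]. To our knowledge, no larger bound was known for monotone rules.

The logarithmic lower bound for online sampling [CMP16] relies on accepted vectors being kept forever, whereas a monotone rule may drop them. Recent online and streaming samplers [GKP+26, WWXZ26] depend on the arrival order and fall outside Definition 6.

The closest argument to ours is the composable coreset lower bound of Indyk, Mahabadi, Oveis Gharan and Rezaei [IMOR20]. It shows that coresets of any polynomial size lose a polynomial factor per dimension in determinant maximization. We borrow its idea of hiding one important direction among many nearly orthogonal ones. Our setting requires more, because $O(k\log k)$ columns do suffice, and because the columns introduced to hide a direction must themselves be eliminated.

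## 3 Core Lower Bound

All of our lower bounds follow from the next theorem, which we prove in Sections 4 and 5. We take $c=10^{-7}$ and do not optimize constants or exponents.

**Theorem 9** (Thin Slab). *Let $k$ be sufficiently large and let $1\le D\le2k^{1/5}$ be an integer. There is a universe $U$ with $k$ rows on which every monotone rule of size at most $ck\log k$ has an input $A$, with $k<|A|\le k^{D+2}$, for which the following holds. With probability at least $9/10$, there are $x,x'\in\mathbb R^k$ such that*
$$|x^Ta|\le1\ \text{ for all }a\in S(A),\qquad \|x^TA\|_2^2\ge\frac{2^D}{k^2}|A|,\tag{3}$$
*and $x'^Ta=1$ for all $a\in A$.*

In this section we set $D=\lceil\log(4\alpha k^4)\rceil$, which is at most $2k^{1/5}$ for large $k$.

### 3.1 Column Subset Selection

We give every column a tiny private coordinate. Reaching far outside the slab from columns inside it requires large coefficients, and these amplify the private coordinates.

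*Proof of Theorem 1.* Take $U$ from Theorem 9. For each pair $C\subseteq A\subseteq U$ that admits a vector $x$ satisfying (3) with $S(A)=C$, fix one such vector. There are finitely many pairs, so some $\eta>0$ has $\eta\|x\|_2\le1$ for all of them. Our universe is
$$\hat U=\begin{bmatrix}U\\ \eta I\end{bmatrix}.$$
Its columns correspond to those of $U$, so a monotone rule on $\hat U$ is also one on $U$. Let $A$ be the input from Theorem 9, let $C=S(A)$, and let $\hat A,\hat C$ be the corresponding submatrices of $\hat U$. Keeping only the first $k$ rows of $\hat A$ shows that
$$\|\hat A-\hat A_k\|_F^2\le\eta^2|A| .$$

By Markov's inequality, $|C|+1\le k^2$ with probability $1-o(1)$. So this bound and (3) hold together with probability at least $4/5$. In that case, define
$$\hat x=\Big(\eta x,\ -\sum_{a\in C}(x^Ta)\,e_a\Big),$$
where $e_a$ is the private coordinate of $a$. Then $\|\hat x\|_2^2\le1+|C|\le k^2$. The inner product of $\hat x$ with a column $\hat a$ is $0$ if $a\in C$ and is $\eta x^Ta$ otherwise. Therefore
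$$\|\hat A-\hat C\hat C^+\hat A\|_F^2\ \ge\ \frac{\|\hat x^T\hat A\|_2^2}{\|\hat x\|_2^2}\ \ge\ \frac{\eta^2\big(\|x^TA\|_2^2-|C|\big)}{k^2}\ \ge\ \frac{4\alpha k^2-1}{k^2}\,\eta^2|A|\ >\ \alpha\eta^2|A| .\qquad∎$$

Corollary 2 follows from Theorem 1 with $\alpha=2$, the $\Omega(k/\epsilon)$ bound in Section 2.4, and Lemma 8.

### 3.2 Reweighted Samples

*Proof of Theorem 3.* For the first part, use $\hat A$ and $\hat C$ from above. Suppose that a reweighting $\tilde C$ of $\hat C$ has distortion $\alpha$. Since $\hat A$ has rank $|A|>k$, all of its rank $k$ projection costs are positive. So $\tilde C$ also has rank greater than $k$. Let $X$ and $X^*$ project onto the top $k$ left singular vectors of $\tilde C$ and $\hat A$, respectively. The range of $X$ lies in the span of $\hat C$, which gives
$$\|\hat A-\hat C\hat C^+\hat A\|_F^2\le\|\hat A-X\hat A\|_F^2\le\|\tilde C-X\tilde C\|_F^2\le\|\tilde C-X^*\tilde C\|_F^2\le\alpha\|\hat A-\hat A_k\|_F^2 .$$
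This is impossible on the event of Theorem 1.

For the second part, use $U$ and $A$ themselves. Suppose that $AA^T\preceq\sum_{a\in C}s_aaa^T\preceq\alpha AA^T$ with $s_a\ge0$. Evaluating the upper bound at $x'$ gives $\sum_as_a\le\alpha|A|$. Evaluating the lower bound at $x$ gives $\sum_as_a\ge2^D|A|/k^2>\alpha|A|$, a contradiction. ∎

## 4 The Hard Distribution

Let $q$ be the largest power of two with $q^{20}\le k$. Set
$$L=\log q,\qquad Q=\frac q2,\qquad b=\frac{Q^2}2,\qquad T=q^{14},\qquad \mu=\frac Tb,\qquad r=2q^2+q,\qquad K=\Big\lfloor\frac k{2r}\Big\rfloor .$$
For large $k$ these are all integers, and
$$D\le q^5,\qquad DT+2\le\frac k2,\qquad K\ge\frac k{8q^2},\qquad bK\ge\frac k{64},\qquad \log k\le21L.\tag{4}$$

### 4.1 A Family of Directions

We need a set of directions in which any member can be made $Q=\Theta(\sqrt r)$ times farther from a hyperplane than the rest. There must also be enough freedom left to put any $L$ of the rest exactly on the hyperplane.

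**Lemma 10.** *There is a set $F=-F\subseteq\{0,\pm1\}^r$ of $2q^3$ vectors, and for each $p\in F$ a nonempty set $X_p\subseteq\mathbb R^r$ of at most $q^2$ vectors, such that:*

1. *Every $x\in X_p$ satisfies $x^Tp=Q$, and $x^Tv\in\{0,\pm1\}$ for all $v\in F\setminus\{\pm p\}$.*
2. *For every $E\subseteq F\setminus\{\pm p\}$ with $|E|\le L$, some $x\in X_p$ is orthogonal to all of $E$.*

The proof combines two known objects. The first is a set of equiangular lines, obtained in the manner of de Caen [dC00] from the unbiased bases of Wocjan and Beth [WB05]. The second is an independent family in the sense of Kleitman and Spencer [KS73].

*Proof.* Fix a $q\times q$ Hadamard matrix with columns indexed by $\mathbb F_q$. For each of its rows $\chi$ and each non-vertical line $\Lambda\subseteq\mathbb F_q^2$, let
$$u_{\Lambda,\chi}=\sum_{(\xi,\xi')\in\Lambda}\chi(\xi)\,e_{(\xi,\xi')}+e_{\mathrm{slope}(\Lambda)}\ \in\ \mathbb R^{q^2+q}.$$
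These $q^3$ vectors have squared norm $q+1$, and any two of them have inner product $\pm1$. Indeed, lines of different slopes meet in exactly one point. For equal slopes, the sums are orthogonal and the last terms contribute $1$. Rename the vectors $u_1,\dots,u_{q^3}$.

Next choose $h_1,\dots,h_{q^3}\in\{\pm1\}^{q^2}$ so that any $L+1$ of them show every sign pattern in some coordinate. Uniformly random vectors fail to do so with probability at most
$$(2q^3)^{L+1}(1-2^{-L-1})^{q^2}\le(2q^3)^{L+1}e^{-q/2}<1 .$$
Let $F=\{\pm(u_i,h_i)\}$. For $p=(u,h)\in F$, let $X_p=\{\tfrac12(u,e_\sigma):h(\sigma)=-1\}$.

The first property follows from the inner products above. For the second, we need a coordinate $\sigma$ with $h(\sigma)=-1$ and with $h'(\sigma)=-u^Tu'$ for every $(u',h')\in E$. A vector and its negative impose the same condition. So we are prescribing the signs of at most $L+1$ distinct vectors $h_i$, and such a coordinate exists. ∎

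Reserve $K$ disjoint *blocks* of $r$ coordinates in $\mathbb R^k$, and place a copy of $F$ in each. Let $\mathcal F$ be the union of the copies, so that $|\mathcal F|=2q^3K\le qk/2$. For $p\in\mathcal F$, we regard the vectors of $X_p$ as supported on the block of $p$.

### 4.2 Views

We will examine the rule only on matrices of one shape, which we call views. The columns of a view are indexed by *slots* $(j,g,v,i)$. A slot consists of

- a *level* $j\in\{0,\dots,D\}$,
- a *word* $g=(g_1,\dots,g_j)\in[T]^j$,
- a *direction* $v\in\mathcal F$, and
- a *copy number* $i\in[\mu^{D-j}]$.

The number of slots with a given level $j$ and a given direction is
$$n_j=T^j\mu^{D-j}=n_0b^j .$$
The total number of slots is at most $2|\mathcal F|n_D\le qk\,n_D$.

Let $N=k^2n_D$. The universe $U$ has one column for each pair consisting of a *label* in $[N]$ and an integer vector in a sufficiently large cube of $\mathbb R^k$. The column equals that vector, and the label only distinguishes copies.

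A *view* is specified by an offset $y\in\mathbb Z^k$, a table of vectors $w_{\ell,\gamma}\in\mathbb Z^k$ for $\ell\in[D]$ and $\gamma\in[T]$, and an injective assignment of labels to slots. The column in slot $(j,g,v,i)$ has its assigned label and equals
$$y+\sum_{\ell=1}^jw_{\ell,g_\ell}+Q^{D-j}v.\tag{5}$$

Write $I(R)=\{-R,\dots,R\}^k$, and let $\Delta=2Q^D$. Fix an integer $P\ge100k$ so large that
$$\frac{|I(P^2+P)|}{|I(P^2)|}\left(\frac{|I(P+\Delta)|}{|I(P)|}\right)^{DT}\le2.\tag{6}$$
The *reference view* has its offset uniform in $I(P^2+P)$, its table entries uniform in $I(P+\Delta)$, and a uniformly random injective labeling, all independent. We take the cube defining $U$ large enough to contain every possible reference view.

### 4.3 The Input

The following random choices are independent unless stated otherwise. None of them depends on the rule.

**Base views.** Draw $y_1$ uniformly from $I(P^2)$. Draw a vector $z$ and all table entries $w_{\ell,\gamma}$ uniformly from $I(P)$. Put $y_2=y_1+z$. The views $B_1$ and $B_2$ share this table and have offsets $y_1$ and $y_2$.

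**Pivots.** Draw a uniformly random sequence of $q^3$ elements of $\mathcal F$ that lie in distinct blocks. We call them *pivots*. Each one is marginally uniform in $\mathcal F$.

**Tests.** A *test* is a tuple $\theta=(p,t,j,v,s)$. Here $p$ is a pivot, $t\in\{1,2\}$, $0\le j<D$, $s\in\{\pm1\}$, and $v\ne\pm p$ is a direction in the block of $p$. There are at most $8Dq^6\le8q^{11}$ tests. The *targets* of $\theta$ are the $n_j$ columns of $B_t$ with level $j$ and direction $v$.

The view $B_\theta$ is obtained from the other base view, $B_{3-t}$, by replacing the single table entry $w_{j+1,1}$ with
$$w_\theta=y_t-y_{3-t}+Q^{D-j}v-Q^{D-j-1}sp.\tag{7}$$
This changes the slots of level at least $j+1$ whose word has $g_{j+1}=1$. We call the columns in these slots *new* and give them fresh labels. All other columns of $B_\theta$ are columns of $B_{3-t}$.

**Labels.** The columns of $B_1$ and $B_2$ and the new columns of all tests receive their labels from one uniformly random injection into $[N]$. There are enough labels, since the number of these columns is at most
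$$(2+8q^{11})\,qk\,n_D\le k^2n_D.\tag{8}$$

**Disguises.** By (5) and (7), for every $g\in[T]^j$ the column of $B_\theta$ in slot $(j+1,(g,1),sp,i)$ equals
$$y_t+\sum_{\ell=1}^jw_{\ell,g_\ell}+Q^{D-j}v .$$
This is exactly the value of the targets with word $g$. For each word there are $\mu$ times as many targets as such slots. Split the targets by copy number into $\mu$ equal batches. For $\beta\in[\mu]$, let $B_{\theta,\beta}$ be $B_\theta$ with batch $\beta$ placed in these slots. It is again a view, and it differs from $B_\theta$ only in its labels.

**Hyperplanes.** Finally, draw $x_p$ uniformly from $X_p$ for each pivot $p$. Call the test $(p,t,j,v,s)$ *active* if $x_p^Tv=s$. The input is
$$A=B_1\cup B_2\cup\bigcup_{\theta\text{ active}}B_\theta .$$

If $\theta$ is active, then every $B_{\theta,\beta}$ is contained in $A$. The views of inactive tests need not be contained in $A$, but they are submatrices of $U$, so the rule is defined on them. The vectors $x_p$ decide which views appear in $A$ and have no effect on the views themselves.

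## 5 Analysis of the Hard Distribution

Fix a monotone rule $S$ on $U$ of size $m\le ck\log k$. Probabilities in this section are over both $S$ and the construction.

### 5.1 Every View Is Typical

The distribution of the reference view is unchanged if we permute the $T$ letters at any position of the words, or permute the copy numbers at any level. These operations only rename slots, and $S$ sees the columns rather than their slots. So the probability that $S$ selects the column in a given slot of the reference view depends only on its level $j$ and direction $v$. Call this probability $\pi(j,v)$, and define
$$\phi(v)=\sum_{j=0}^Dn_j\,\pi(j,v).$$
The size bound gives $\sum_{v\in\mathcal F}\phi(v)\le m$. Each pivot $p$ is uniform in $\mathcal F$, so
$$\mathbb E\,\phi(p)=\mathbb E\,\phi(-p)\le\frac m{2q^3K},\qquad \mathbb E\sum_{v\text{ in the block of }p}\phi(v)\le\frac mK.\tag{9}$$

**Lemma 11.** *Condition on the pivots, and let $B$ be any of the views $B_1$, $B_2$, $B_\theta$, $B_{\theta,\beta}$. The column in any given slot of $B$ with level $j$ and direction $v$ belongs to $S(B)$ with probability at most $2\pi(j,v)$.*

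*Proof.* Let $M=|I(P^2)|\cdot|I(P)|^{DT}$. The offset and table of $B_1$ are jointly uniform on a set of $M$ elements. The same holds for $B_2$ after conditioning on $z$.

For $B_\theta$ and $B_{\theta,\beta}$, the offset and table are a function of $y_1$, $z$ and the $DT-1$ entries that were not replaced. This function is injective: by (7), $w_\theta$ is $\pm z$ plus a fixed vector, and $y_1$ is determined by $z$ and $y_{3-t}$. So the offset and table are again uniform on a set of $M$ elements.

In every case the offset lies in $I(P^2+P)$ and the table entries lie in $I(P+\Delta)$. By (6), each outcome is at most twice as likely as in the reference view. The labels of $B$ form a uniformly random injection, independent of the offset and table. Since $S$ is independent of the construction, the lemma follows. ∎

### 5.2 Few Tests Have Survivors

Say that a test $\theta$ *has a survivor* if $S(B_{\theta,\beta})$ contains a target of $\theta$ for some $\beta$. Call a pivot $p$ *good* if:

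- **(a)** At most $L$ tests with pivot $p$ have a survivor.
- **(b)** Neither $S(B_1)$ nor $S(B_2)$ contains a column with direction $\pm p$.
- **(c)** For no test $\theta$, with any pivot, does $S(B_\theta)$ contain a new column whose direction is in the block of $p$.

These conditions range over all tests, whether active or not. They therefore do not depend on the vectors $x_p$.

**Lemma 12.** *Each pivot is good with probability at least $49/50$.*

*Proof.* For (a), condition on the pivots. Each of the $n_j$ targets of $\theta=(p,t,j,v,s)$ appears in exactly one view $B_{\theta,\beta}$, in a slot with level $j+1$ and direction $sp$. By Lemma 11, the test has a survivor with probability at most
$$2n_j\,\pi(j+1,sp)=\frac2b\,n_{j+1}\,\pi(j+1,sp).$$
The sum of this bound over all $j$ is at most $2\phi(sp)/b$. This is where the shared budget prevents a dependence on $D$.

There are at most $8q^3$ choices of $(t,v,s)$. By (9) and (4), the expected number of tests with pivot $p$ that have a survivor is at most
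$$8q^3\cdot\frac2b\cdot\frac m{2q^3K}=\frac{8m}{bK}\le\frac{512m}k\le512\cdot21\,cL\le\frac L{100}.$$
So (a) fails with probability at most $1/100$.

For (b), there are two views and two directions. Lemma 11 and (9) bound the failure probability by $4m/(q^3K)$.

For (c), the new columns of a test occupy at most a $1/T$ fraction of the slots with any given level and direction. Lemma 11 and (9) bound the failure probability by
$$8q^{11}\cdot\frac2T\cdot\frac mK=\frac{16m}{q^3K}.$$

By (4), the last two bounds sum to at most $160m/(qk)$. This is $O(L/q)$, and so is below $1/100$ for large $k$. ∎

### 5.3 Completing the Proof

*Proof of Theorem 9.* We identify two likely events, and then show that together they imply the conclusion.

**A hyperplane through the survivors.** By Lemma 12 and Markov's inequality, at least half of the pivots are good with probability at least $24/25$. Condition on such an outcome of $S$ and of the whole construction except the vectors $x_p$.

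For a good pivot $p$, let $E_p$ be the set of directions $v$ of its tests that have a survivor. Then $|E_p|\le L$. By Lemma 10, $x_p$ is orthogonal to $E_p$ with probability at least $q^{-2}$, independently for different pivots. Except with probability $(1-q^{-2})^{q^3/2}\le e^{-q/2}$, this happens for some good pivot. Fix one such pivot $p$.

**General position.** The blocks span at most $k/2$ dimensions. By (4), there are at most $k/2$ vectors among $y_1$, $z$ and the $w_{\ell,\gamma}$. Each lies in any fixed proper subspace with probability at most $1/(2P+1)$. So, except with unconditional probability $1/100$, they are linearly independent modulo the span of the blocks.

By a union bound, both events hold with probability at least $0.95-e^{-q/2}>9/10$. Assume that they do.

**The two functionals.** By general position, there is a linear functional $x$ that agrees with $x_p$ on the block of $p$ and vanishes on the other blocks, on $y_1$, on $z$ and on every $w_{\ell,\gamma}$. There is also a functional $x'$ that equals $1$ on $y_1$ and vanishes on all blocks, on $z$ and on every $w_{\ell,\gamma}$. By (5) and (7), $x'^Ta=1$ for all $a\in A$.

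We claim that $x^Tw_\theta=0$ for every active test $\theta$. If the pivot of $\theta$ is not $p$, then $w_\theta$ is $\pm z$ plus a vector in another block. If $\theta=(p,t,j,v,s)$, then $x^Tp=Q$ and $x^Tv=s$ give
$$x^Tw_\theta=Q^{D-j}s-Q^{D-j-1}sQ=0 .$$
Hence every column $a$ of $B_1$, of $B_2$ or of an active $B_\theta$, with level $j$ and direction $v$, satisfies
$$x^Ta=Q^{D-j}\,x^Tv.\tag{10}$$

**The selected columns lie in the slab.** Let $a\in S(A)$ have $x^Ta\ne0$. By (10), its direction $v$ is in the block of $p$. By monotonicity, $a$ is selected in every view that contains $a$ and is contained in $A$.

Condition (c) therefore shows that $a$ is not a new column, so $a\in B_t$ for some $t$. Condition (b) then shows that $v\ne\pm p$. Thus $s=x^Tv$ equals $\pm1$.

Suppose that $a$ has level $j<D$. Then $a$ is a target of the active test $\theta=(p,t,j,v,s)$, so it belongs to some view $B_{\theta,\beta}\subseteq A$. It is selected there, which means that $\theta$ has a survivor. But then $v\in E_p$ and $x^Tv=0$, a contradiction. So $a$ has level $D$, and (10) gives $|x^Ta|=1$.

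**The input does not.** The view $B_1$ has $n_0$ columns with level $0$ and direction $p$, and each has $x^Ta=Q^{D+1}$. Using $Q^2=2b$ and (8),
$$\|x^TA\|_2^2\ \ge\ n_0Q^{2D}=2^Dn_D\ \ge\ \frac{2^D}{k^2}|A| .$$
Also $|A|\ge|\mathcal F|>k$, and $|A|\le k^2T^D\le k^{D+2}$.

The conclusion of the theorem depends only on $A$ and $S(A)$, and $A$ is independent of $S$. By averaging, some fixed $A$ satisfies it with probability at least $9/10$ over $S$. ∎

**Remark.** The proof uses (1) only for pairs $(B,A)$ in which $B$ is one of at most $2+8q^{11}(1+\mu)\le k^2/100$ views. Our lower bounds therefore also hold for rules that violate (1) with probability at most $1/k^2$ on each fixed pair.

## 6 Applications to Streaming and Volume Sampling

Consider single pass algorithms that may store arbitrary auxiliary information, but may output only columns they have never discarded. Call such an algorithm *order-independent* if, for every fixed seed, its retained columns depend only on the set of columns seen so far. This is a form of strong history independence [NT01].

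**Corollary 13.** *For large $k$, order-independent algorithms for $(1+\epsilon)$ factor column subset selection with success probability $2/3$ must retain $\Omega(k\log k+k/\epsilon)$ columns in expectation on some input. This bound is attained.*

*Proof.* The retained columns define a monotone rule, as explained in Section 1.2, so Corollary 2 applies. Conversely, $S_\rho$ can be maintained from the retained columns, their numbers $\zeta_a$ and the matrix $AA^T$. ∎

A *volume sample* of $A$ is a set $V$ of $k$ columns drawn with probability proportional to $\det(V^TV)$. It satisfies $\mathbb E\|A-VV^+A\|_F^2\le(k+1)\|A-A_k\|_F^2$ [DRVW06].

**Corollary 14.** *For large $k$, there is a universe with linearly independent columns on which the following holds. Every monotone rule of size at most $ck\log k$ has an input $A$ such that no coupling of $S(A)$ with a volume sample $V$ of $A$ achieves $\Pr[V\subseteq S(A)]\ge1/2$. In particular, no monotone rule outputs a volume sample of every input with at least $k$ columns.*

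*Proof.* Apply Theorem 1 with $\alpha=10(k+1)$. By Markov's inequality, $V$ is an $\alpha$ factor column subset with probability at least $9/10$. Such a coupling would make $S(A)$ one with probability at least $2/5$, while Theorem 1 allows at most $1/5$. ∎

This obstruction cannot be seen along any single stream. A volume sample of $B\cup\{a\}$, conditioned on omitting $a$, is a volume sample of $B$. Volume sampling is strongly Rayleigh, hence negatively associated [BBL09, AOR16], so this conditioning stochastically enlarges the part of the sample in $B$. By Strassen's theorem, the two samples can be coupled to satisfy (1).

On our hard universe, an order-dependent algorithm with unrestricted auxiliary memory can therefore retain just $k$ columns and achieve the expected factor $k+1$. An order-independent one cannot achieve $2^{k^{1/5}}$ with $ck\log k$ columns. In the terminology of Fill and Machida [FM01], volume sampling is stochastically monotone but not realizably monotone.

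Two questions remain open. First, our inputs have $k^{O(\log k)}$ columns when $\alpha$ is constant, and we do not know whether the logarithm is necessary for inputs with polynomially many columns. Second, our columns are general vectors, so Theorem 3 does not settle the special case of graph sparsification.
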